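# Equalized Vulnerabilities vs. Kirchhoff Indices in Noisy Synchronous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resistance distances and Kirchhoff indices quantify the response of a network of coupled oscillators to infinitesimal perturbations. We ask what decides whether synchrony survives a noise of finite strength. We consider Kuramoto oscillators with identical natural frequencies, symmetric nonnegative couplings, arbitrary inertia, and white noise of intensity proportional to the damping. Their stationary angles follow the XY model. We compare them with a linear network in which all local vulnerabilities have been made equal, the inhomogeneous spherical model. We prove that on every network with $n$ nodes, the covariance of this linear network bounds the phase coherence of every pair of oscillators from above and from below, up to factors $1\pm1/n$ and a rescaling of the noise by $O(\ln n)$. The covariance is given by resistance distances in a self-consistently reweighted network, and the logarithm in the upper bound is optimal. Ordinary Kirchhoff indices cannot play this role. We construct a bounded-degree graph whose Kirchhoff indices scale like those of a high-dimensional lattice, and whose percolation clusters are transient when few edges are removed, but which is incoherent at every positive noise strength. This disproves a conjecture of Peres, as well as a proposed converse of the Mermin–Wagner theorem.

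## I. Introduction

How much noise a network of coupled oscillators can sustain depends on its topology, and one would like to read this off from a computable network descriptor. For weak perturbations such descriptors are known [1–3]. Tyloo and Jacquod [1] showed that the vulnerability of a node is given by a centrality built on resistance distances, and that the averaged robustness of a network is given by generalized Kirchhoff indices. These results concern the dynamics linearized about the synchronous state. They leave open two questions: (i) whether the same indices tell when a large network loses synchrony under a noise of fixed strength, and (ii) if not, which descriptor does.

For identical oscillators under thermal noise, these are questions about the XY model on a general graph. There is no magnetization when the resistance to infinity diverges, that is, on recurrent graphs [4, 5]. Transience is not sufficient for magnetization, as trees show [6], and two refined criteria have been put forward. Burioni, Cassi and Vezzani [7] stated that transience *on average* implies magnetization. This is the infinite-volume counterpart of a bounded normalized Kirchhoff index. Peres conjectured that the XY model has a phase transition if and only if bond percolation with some retention probability less than one has a transient cluster [6, Conjecture 1.12]. Sufficient conditions for order are available in particular geometries, through reflection positivity [8] or random paths that rarely intersect [9, 10]; see also Ref. [11]. We know of no earlier two-sided estimate valid on all networks.

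Here we answer question (i) in the negative, and question (ii) up to a logarithmic factor. The descriptor is obtained by adding restoring terms to the linearized network until all nodes are equally vulnerable. Theorem 1 states that, for arbitrary nonnegative couplings, this equalized network reproduces every pair coherence of the XY model, up to factors $1\pm1/n$ and a factor $O(\ln n)$ in the noise. Nothing is assumed about degrees, geometry, or the relative sizes of the couplings. Theorem 2 gives a single bounded-degree graph on which both criteria above fail.

The lower bound in Theorem 1 rests on a known device, which is to condition a Gaussian field on its moduli [12–14]. The main work is the upper bound. It extends the Mermin–Wagner theorem by showing that loss of coherence in the equalized network, whatever its cause, forces loss of coherence of the oscillators at a logarithmically larger noise.

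The manuscript is organized as follows. Section II introduces the equalized network and establishes its properties. Section III defines the oscillator model and proves the comparison theorem. Section IV treats two families of networks. The first shows that the logarithm in the upper bound is needed, and the second is the counterexample. We conclude in Section V.

## II. Resistance Distances and Equalized Networks

### A. Resistance distances and Kirchhoff indices

A network has $n\ge2$ nodes and couplings $b_{kl}=b_{lk}\ge0$, with $b_{kk}=0$. Its Laplacian $\mathbb L$ has eigenvalues $\lambda_\alpha$ and pseudoinverse $\mathbb L^\dagger$. When the network is connected, the resistance distances [15] and generalized Kirchhoff indices [1, 2] are

$$
\Omega_{ij}=\mathbb L^\dagger_{ii}+\mathbb L^\dagger_{jj}-2\mathbb L^\dagger_{ij},\qquad K\!f_p=n\sum_{\alpha\ge2}\lambda_\alpha^{-p}. \tag{1}
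$$

In Ref. [1], the angle response to a short quench at node $k$ is proportional to the local vulnerability $\mathbb L^\dagger_{kk}$. The node-averaged responses to short and long quenches are proportional to $K\!f_1/n^2$ and $K\!f_2/n^2$.

We write $T$ for the noise strength and $J=b/T$ for the matrix of reduced couplings. Square brackets indicate a dependence on the couplings, as in $\Omega_{ij}[J]$. The network induced on a set $S$ of nodes is $J|_S$, and $e_k$ is the $k$th coordinate vector.

### B. The equalized network

Consider $X\mapsto\ln\det X+\operatorname{tr}(JX)$ on the bounded convex set of positive definite matrices with unit diagonal. This function has a negative definite Hessian and tends to $-\infty$ at the boundary. It therefore has a unique critical point $G=G[J]$, which is its maximizer and depends smoothly on $J$. This matrix is characterized by

$$
G=(\Lambda-J)^{-1}\succ0,\qquad \Lambda\ \text{diagonal},\qquad G_{kk}=1\ \text{ for all }k. \tag{2}
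$$

We set $G(T)=G[b/T]$. Then $G(T)=T(\mathbb L+\mu)^{-1}$ for a diagonal matrix $\mu$ whose entries may have either sign. In other words, $G(T)$ is the covariance of the linearized network with restoring terms $\mu_k$, tuned so that all local vulnerabilities $(\mathbb L+\mu)^{-1}_{kk}$ equal $1/T$. We call this the *equalized network*. In statistical mechanics it is the spherical model with one constraint per site [16].

A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse, which is positive if the matrix is irreducible. This applies to $\Lambda-J$ and to its principal submatrices. Removing row and column $i$ and using Schur's formula gives

$$
G_{kl}\ge G_{ki}G_{il}\ge0. \tag{3}
$$

The first lemma expresses $G$ through resistance distances. For a positive vector $\psi$, let $\Omega^\psi$ denote resistance distances in the network with couplings $J_{kl}\psi_k\psi_l$.

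**Lemma 1.** *Let $J$ be connected, fix a node $i$, and let $\psi$ be a positive vector with $\psi_i=1$.*

*(a) One has $\psi_k=G_{ik}$ for all $k$ if and only if*

$$
\psi_k=\big(1+\Omega^\psi_{ik}\big)^{-1/2}\quad\text{for all }k. \tag{4}
$$

*(b) If Eq. (4) holds with "$\le$" in place of "$=$", then $\psi_k\le G_{ik}$ for all $k$.*

*(c) All entries of $G$ and $\Lambda$ are nondecreasing functions of each coupling. This holds also for disconnected networks.*

*Proof.* Let $A$ have off-diagonal entries $-J_{kl}$, and choose its diagonal so that $A\psi=e_i$. For $x_k=\psi_ku_k$,

$$
x^\top Ax=u_i^2+\sum_{k<l}J_{kl}\psi_k\psi_l(u_k-u_l)^2 .
$$

This is the energy of the reweighted network, with a unit resistor joining $i$ to the ground. Hence $A\succ0$ and $(A^{-1})_{kk}=\psi_k^2(1+\Omega^\psi_{ik})$. By the uniqueness in Eq. (2), Eq. (4) is equivalent to $A^{-1}=G$, which in turn is equivalent to $\psi=Ge_i$. This proves (a).

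The right-hand side of Eq. (4) is continuous and at most one. By Rayleigh's monotonicity law it is nondecreasing in $\psi$. Under the assumption of (b), its iterates therefore increase from $\psi$ to a positive solution, which is $Ge_i$ by (a).

If $J\le J'$, the solution for $J$ satisfies the assumption of (b) for $J'$, so that $G[J]\le G[J']$ entrywise. Disconnected networks follow by continuity. Finally, Eq. (2) gives $\Lambda_k=1+\sum_lJ_{kl}G_{kl}$, which is then nondecreasing too. ∎

We record two consequences. First, take $\psi=1/2$ on $S\setminus\{i\}$ in the network $J|_S$, where $i\in S$. Parts (b) and (c) give

$$
\Omega_{ik}[J|_S]\le\tfrac34\ \text{ for all }k\in S\quad\Longrightarrow\quad G_{ik}[J]\ge\tfrac12\ \text{ for all }k\in S. \tag{5}
$$

Second, on a connected network the quantity

$$
\Omega^*_{ij}(T)=\frac{G_{ij}(T)^{-2}-1}{T} \tag{6}
$$

is the resistance distance between $i$ and $j$ for the couplings $b_{kl}G_{ik}G_{il}$. It is nondecreasing in $T$ by (c). It tends to $\Omega_{ij}$ as $T\to0$, because (b) then gives $G_{ik}\to1$. For a fixed network, it follows that

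$$
n^{-2}\sum_{i,j}G_{ij}(T)=1-T\,K\!f_1/n^2+o(T).
$$

The Kirchhoff index is thus the first-order term of the equalized theory. At finite noise, Eq. (4) discounts each edge according to how coherent its endpoints are with the reference node.

### C. Diminishing returns of a single coupling

The next lemma says that $G$ is concave in each coupling, up to a universal constant.

**Lemma 2.** *Vary one coupling $s=J_{yz}$, keep the others fixed, and denote $\partial/\partial s$ by a dot. Then*

$$
\dot G_{ij}(s')\le e^2\,\dot G_{ij}(s)\qquad\text{for }0\le s\le s'. \tag{7}
$$

*Proof.* We may assume $i\ne j$ and, by continuity, that all couplings are positive. Let $H=\partial G/\partial J_{ij}$. Differentiating Eq. (2) gives $\dot G=GBG$ and $H=GB'G$, where

$$
B=e_ye_z^\top+e_ze_y^\top-\dot\Lambda,\qquad B'=e_ie_j^\top+e_je_i^\top-\partial\Lambda/\partial J_{ij}.
$$

By Lemma 1(c), all first derivatives of $G$ and $\Lambda$ are entrywise nonnegative.

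The matrices $\dot G$, $\ddot G$ and $H$ have zero diagonal. Moreover $\ddot G=2GBGBG+G\dot BG$, with $\dot B$ diagonal. Taking the traces of $B'\dot G$ and $B'\ddot G$, we obtain

$$
\dot G_{ij}=H_{yz},\qquad \ddot G_{ij}=\operatorname{tr}(H\,BGB). \tag{8}
$$

Let $\psi=Ge_i$. At the value of $s$ under consideration, label the endpoints so that $\psi_y\ge\psi_z$. Put $v=He_y/\psi_y$, so that $v\ge0$ and $v_y=0$.

If $\xi^\top\psi=0$, then $(G\xi)_i=0$, and hence $\xi^\top H\xi=(G\xi)^\top B'(G\xi)\le0$. Applying this to $\xi=x-(x^\top\psi)e_y/\psi_y$, for arbitrary $x$, gives

$$
H\preceq v\psi^\top+\psi v^\top .
$$

Since $BGB\succeq0$ and $GB\psi=\dot\psi\ge0$, Eq. (8) yields

$$
\ddot G_{ij}\le2v^\top B\dot\psi\le2v_z\dot\psi_y=2\,\dot G_{ij}\,\dot\psi_y/\psi_y. \tag{9}
$$

It remains to bound $\dot\psi_y$. Let $g=G_{yz}<1$, and write

$$
\psi=\alpha Ge_y+\beta Ge_z+\eta,\qquad \eta_y=\eta_z=0 .
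$$

Then $\alpha=(\psi_y-g\psi_z)/(1-g^2)\ge0$ and $\beta=\psi_z-g\alpha\le\psi_y$. Outside $\{y,z\}$, the vector $\eta$ solves $(\Lambda-J)\eta=e_i$, and so $\eta\ge0$. Therefore

$$
\dot\psi_y=e_y^\top GB\psi=\alpha\dot G_{yy}+\beta\dot g-(Ge_y)^\top\dot\Lambda\,\eta\le\psi_y\,\dot g .
$$

With Eq. (9) this gives $\ddot G_{ij}\le2\dot G_{ij}\,\dot g$, an inequality that does not depend on the labeling. Thus $e^{-2g}\dot G_{ij}$ is nonincreasing in $s$. Since $0\le g\le1$, Eq. (7) follows. ∎

## III. Synchronized Oscillators under Noise

### A. The model and the comparison theorem

We consider oscillators with identical natural frequencies, inertias $m_i\ge0$ and dampings $d_i>0$. In the rotating frame they obey

$$
m_i\ddot\theta_i+d_i\dot\theta_i=-\sum_jb_{ij}\sin(\theta_i-\theta_j)+\sqrt{2d_iT}\,\xi_i(t), \tag{10}
$$

where dots now denote time derivatives and the $\xi_i$ are independent standard white noises. For all $m_i$ and $d_i$, the stationary density of the angles is that of the XY model,

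$$
Z^{-1}\exp\Big(\sum_{k<l}J_{kl}\cos\theta_{kl}\Big),\qquad\theta_{kl}=\theta_k-\theta_l. \tag{11}
$$

Our performance measures are the pair coherences and the mean squared Kuramoto order parameter,

$$
f_{ij}=\langle\cos\theta_{ij}\rangle,\qquad \langle r^2\rangle=n^{-2}\sum_{i,j}f_{ij}.
$$

**Theorem 1.** *For every network with $n\ge2$ nodes and symmetric nonnegative couplings, every $T>0$ and all nodes $i,j$, the coherences under Eq. (11) satisfy*

$$
\Big(1-\frac1n\Big)\,G_{ij}\big(8T\ln n\big)\;\le\; f_{ij}(T)\;\le\;\Big(1+\frac1n\Big)\,G_{ij}\Big(\frac{T}{8000\ln n}\Big). \tag{12}
$$

There is no additive error, so the theorem also controls exponentially small coherences. Summing over $i$ and $j$ gives the corresponding bounds for $\langle r^2\rangle$. We have not optimized the numerical constants.

The theorem locates the noise at which two oscillators decouple. On a connected network with $n\ge3$, and for $i\neq j$, let $T_{ij}$ and $T^*_{ij}$ be the largest noise strengths at which $f_{ij}\ge1/2$ and $G_{ij}\ge1/2$, respectively. At $T=T_{ij}$, Eq. (12) gives

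$$
G_{ij}(8T\ln n)\le\tfrac34,\qquad G_{ij}\big(T/(8000\ln n)\big)\ge\tfrac13 .
$$

Because $\Omega^*_{ij}$ in Eq. (6) is nondecreasing, both levels can be moved to $1/2$ by changing the noise by a bounded factor. Hence

$$
\frac{T^*_{ij}}{C\ln n}\le T_{ij}\le C\,T^*_{ij}\ln n \tag{13}
$$

with a universal constant $C$.

The rest of this section proves Theorem 1.

### B. Correlation inequalities

We use four classical facts about the measure (11).

*Ginibre's inequalities* [17]. The Fourier coefficients $\langle e^{\mathrm iq\theta_{ij}}\rangle$ are nonnegative. Writing two independent copies of the angles as $\alpha\pm\beta$ gives, with normalized Haar measures,

$$
Z^2\frac{\partial f_{ij}}{\partial J_{kl}}=2\iint\sin\alpha_{ij}\sin\alpha_{kl}\,\sin\beta_{ij}\sin\beta_{kl}\;e^{2\sum_{y<z}J_{yz}\cos\alpha_{yz}\cos\beta_{yz}}\,d\alpha\,d\beta. \tag{14}
$$

Each Taylor coefficient of the right-hand side in the couplings is a positive multiple of a square. The left-hand side is therefore nonnegative and nondecreasing in every coupling. In particular, $f_{ij}$ is nondecreasing in the couplings. One also has

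$$
f_{ij}\ge f_{ik}f_{kj}. \tag{15}
$$

Indeed, $\langle\cos\theta_{ik}\cos\theta_{jk}\rangle\ge f_{ik}f_{kj}$ by Ref. [17]. In addition $\langle\sin\theta_{ik}\sin\theta_{jk}\rangle\ge0$, because the signs of the $\sin\theta_{lk}$ form an Ising ferromagnet once all $\cos\theta_{lk}$ are given.

*The Gaussian inequality* [18, 19]. We need it only in the weakened form

$$
\partial f_{ij}/\partial J_{kl}\le f_{ik}f_{jl}+f_{il}f_{jk}. \tag{16}
$$

*The McBryan–Spencer bound* [20]. For every real vector $u$ and integer $q$,

$$
\langle e^{\mathrm iq\theta_{ij}}\rangle\le\exp\Big(-|q|(u_i-u_j)+\sum_{k<l}J_{kl}\big[\cosh(u_k-u_l)-1\big]\Big). \tag{17}
$$

Suppose that all nonzero $J_{kl}$ are at least one. Let $u$ be half the potential of a unit current from $i$ to $j$. No edge carries more than unit current, so $|u_k-u_l|\le1/2$ on edges. Since $\cosh x-1\le x^2$ for $|x|\le1$, we get in that case

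$$
f_{ij}\le e^{-\Omega_{ij}[J]/4}. \tag{18}
$$

*The single-edge bound.* By monotonicity and a standard bound on Bessel functions [21], an edge with $J_{kl}=s$ satisfies

$$
f_{kl}\ge\frac{I_1(s)}{I_0(s)}\ge\frac{s}{1+\sqrt{1+s^2}}. \tag{19}
$$

The last expression is at least $1-1/s$, and it is at least $2/5$ when $s\ge1$.

### C. Lower bound

Let $R=4\ln n$ and $G=G[J/(2R)]$. Let $\Phi_k=\rho_ke^{\mathrm i\theta_k}$ be a circular complex Gaussian vector with $\mathbb E\,\Phi_k\overline{\Phi_l}=G_{kl}$. By Eq. (2), given the moduli $\rho$, the angles follow the XY model with couplings $J_{kl}\rho_k\rho_l/R$. Their conditional coherence $f^\rho_{ij}$ is nonnegative, and it is at most $f_{ij}[J]$ whenever all $\rho_k^2\le R$. Since $\mathbb E\rho_i\rho_j\le1$,

$$
G_{ij}=\mathbb E\big[\rho_i\rho_jf^\rho_{ij}\big]\le f_{ij}[J]+\sum_k\mathbb E\big[\Phi_i\overline{\Phi_j}\,;\ \rho_k^2>R\big].
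$$

Gaussian conditioning gives

$$
\mathbb E\big[\Phi_i\overline{\Phi_j}\mid\Phi_k\big]=G_{ij}+G_{ik}G_{kj}(\rho_k^2-1),
$$

and $\rho_k^2$ is exponential with mean one. By Eq. (3), each term of the sum is therefore at most $(1+R)e^{-R}G_{ij}\le n^{-2}G_{ij}$. This proves the first inequality in Eq. (12).

### D. Upper bound for strong couplings

Equation (18) alone is not enough, because a small resistance can be produced by many parallel routes that are each incoherent. We therefore remove the incoherent nodes first, and apply Eq. (18) to what remains. The argument closes with a maximum principle in the spirit of Simon and Lieb [22].

**Proposition 1.** *If every nonzero $J_{kl}$ is at least one, then $f_{ij}[J]\le2\,G_{ij}[KJ]$ for all $i,j$, where $K=64\ln n$.*

*Proof.* Write $G=G[KJ]$ and $\epsilon=n^{-12}$. Fix $j$ and work in its connected component, outside of which both sides vanish. Let $M=\max_kf_{kj}/G_{kj}$, and let $i$ be a node attaining this maximum. We must show that $M\le2$.

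*Cutting edges.* Call *blocks* the connected components of the graph formed by the edges with $J_{kl}\ge n$. Consider the network induced on a union of blocks containing $i$. By Eqs. (15) and (19), two nodes of one block have coherence at least $(1-1/n)^{n-1}\ge1/e$, and two neighbors have coherence at least $2/5$.

Let $E$ be a set of edges between distinct blocks, each having an endpoint $y$ with $f_{iy}\le\eta$. By Eq. (15), the other endpoint $z$ has $f_{iz}\le5\eta/2$. Lower the couplings in $E$, which are smaller than $n$, to zero. All coherences decrease along the way, so Eq. (16) shows that $f_{ik}$ drops by at most

$$
4n\eta\sum_{yz\in E}\max(f_{yk},f_{zk}). \tag{20}
$$

*Pruning.* Let $S$ initially contain all nodes of the component. As long as some $y\in S$ has $f_{iy}[J|_S]<\epsilon$, remove the block of $y$ from $S$. Every node of that block has coherence less than $e\epsilon<1$ with $i$, so the block of $i$ is never removed.

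There are at most $n^2/2$ edges, and each is cut at most once. By Eq. (20), the coherence of $i$ with any node still present has dropped in total by at most $2en^3\epsilon$. Let $S$ now denote the final set. In the original network we thus have

$$
f_{iy}\le e\epsilon+2en^3\epsilon\le6n^3\epsilon\qquad\text{for }y\notin S. \tag{21}
$$

*The remaining nodes.* Every $k\in S$ has $f_{ik}[J|_S]\ge\epsilon$. Equation (18) then gives $\Omega_{ik}[J|_S]\le48\ln n$, that is, $\Omega_{ik}[KJ|_S]\le3/4$. By Eq. (5), $G_{ik}\ge1/2$ on $S$.

Equation (5) also gives $G_{kl}\ge1/2$ on every edge. By Eq. (3), every node $k$ in $S$ or adjacent to $S$ therefore has $G_{ik}\ge1/4$, and hence

$$
f_{kj}\le MG_{kj}\le4MG_{ij}=4f_{ij}. \tag{22}
$$

*Conclusion.* Suppose that $j\notin S$. In the original network, cutting the edges that leave $S$ reduces $f_{ij}$ to zero. Equations (20)–(22) then give

$$
f_{ij}\le4n\cdot6n^3\epsilon\cdot\frac{n^2}{2}\cdot4f_{ij}=48\,n^{-6}f_{ij}.
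$$

This is impossible, since $f_{ij}>0$ and $n\ge2$. Hence $j\in S$, so that $G_{ij}\ge1/2$ and $M\le2$. ∎

### E. Upper bound for arbitrary couplings

Equation (18) fails for weak edges, yet many weak edges together can hold a network in synchrony. We replace each weak edge by a strong one that is present with small probability. Equation (14) allows us to make this replacement for the oscillators, and Lemma 2 allows us to undo it for the equalized network.

For each edge with $0<J_{yz}<1$, let $\omega_{yz}=1$ with probability $\pi_{yz}=\min(1,e^2J_{yz})$ and $\omega_{yz}=0$ otherwise, independently. For all other pairs, let $\omega_{yz}=J_{yz}$.

*Randomizing the oscillator network.* Let $F(s)$ denote $f_{ij}$ as a function of one coupling $s$, with arbitrary fixed values of the others. By Eq. (14), $Z^2F'$ is nondecreasing. Also $Z(s')\le e\,Z(s)$ for $0\le s\le s'\le1$. Hence $F'(s)\le e^2F'(s')$ in this range, and

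$$
F(J_{yz})-F(0)=J_{yz}\int_0^1F'(J_{yz}s)\,ds\le e^2J_{yz}\,[F(1)-F(0)].
$$

Together with monotonicity, this gives $F(J_{yz})\le\mathbb E\,F(\omega_{yz})$. Replacing the weak edges one at a time, and then applying Proposition 1 to $\omega$, we find

$$
f_{ij}[J]\le\mathbb E\,f_{ij}[\omega]\le2\,\mathbb E\,G_{ij}[K\omega]. \tag{23}
$$

*Derandomizing the equalized network.* Now let $F(s)$ denote $G_{ij}$ as a function of one coupling, and write $\pi=\pi_{yz}$. If $e^2\pi\le1$, Lemma 2 gives

$$
F(e^2\pi K)-F(0)=e^2\pi\int_0^KF'(e^2\pi s)\,ds\ge\pi\,[F(K)-F(0)].
$$

Thus $\mathbb E\,F(K\omega_{yz})\le F(e^2\pi K)$. If $e^2\pi>1$, the same inequality holds by monotonicity. We again proceed one edge at a time, and use $e^2\pi\le e^4J_{yz}$. Equation (23) becomes

$$
f_{ij}[J]\le2\,G_{ij}\big[(64e^4\ln n)\,J\big]. \tag{24}
$$

*Improving the factor 2.* For $i\ne j$, form a chain of $n$ copies of the network, identifying node $j$ of each copy with node $i$ of the next. The chain has at most $n^2$ nodes. The angle differences across the copies are independent and symmetric, so the end-to-end coherence is $f_{ij}^n$.

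Similarly, glue real Gaussian vectors of covariance $G$ so that they are conditionally independent given the shared nodes. The resulting covariance satisfies Eq. (2) for the chain, and its end-to-end entry is $G_{ij}^n$.

Applying Eq. (24) to the chain therefore gives

$$
f_{ij}[J]\le2^{1/n}\,G_{ij}\big[(128e^4\ln n)\,J\big].
$$

Since $2^{1/n}\le1+1/n$ and $128e^4<8000$, this completes the proof of Theorem 1. ∎

## IV. Two Families of Networks

### A. Parallel planar sheets

The logarithm in the upper bound cannot be replaced by $o(\ln n)$. The obstruction is the Kosterlitz–Thouless phase.

**Proposition 2.** *There are constants $T_0,c>0$, and networks with unit couplings, $n\to\infty$ and two marked nodes $i,j$, such that $f_{ij}(T_0)\to1$ while $G_{ij}\big(T_0/(c\ln n)\big)\to0$.*

*Proof.* We use the following form of the Kosterlitz–Thouless transition [23, 24]. There is $T_0>0$ such that, in every square $\{-L,\dots,L\}^2$ with free boundary, the coherences between the center and the boundary nodes sum to at least one. Choose a boundary node whose coherence with the center is at least $1/(8L)$. Take $L^2$ copies of the square. Merge their centers into a node $i$, and their chosen boundary nodes into a node $j$.

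The density of $\phi=\theta_{ij}$ is proportional to $W(\phi)^{L^2}$, where $W$ is the density for one square, normalized to have mean one. The center has degree four, so $|W'/W|\le4/T_0$, and $W(0)$ is bounded uniformly in $L$. Since the Fourier coefficients of $W$ are nonnegative,

$$
W(0)-W(\phi)\ge\frac{1-\cos\phi}{4L}.
$$

It follows that $[W(\phi)/W(0)]^{L^2}$ is exponentially small in $L$ outside any fixed neighborhood of $0$. It is bounded below for $|\phi|\le L^{-2}$. Hence $f_{ij}(T_0)\to1$.

Now let each edge have reduced coupling $\beta=c\ln n/T_0$. Put $\rho=\lfloor\sqrt L\rfloor$, and choose $c$ so that $\beta\le(\ln\rho)/32$ for large $L$. Let $\psi=Ge_i$.

Consider a node $k$ of one sheet, at sup-norm distance more than $\rho$ from both terminals. Let $\psi_{\max}$ be the maximum of $\psi$ within distance $\rho$ of $k$ in that sheet. The concentric squares around $k$ give disjoint cuts separating $k$ from $i$, with at most $8s+4$ edges for $s=0,\dots,\rho-1$. The Nash-Williams inequality and Eq. (4) yield

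$$
\psi_k^{-2}\ge\Omega^\psi_{ik}\ge\frac{\ln\rho}{8\beta\,\psi_{\max}^2},\qquad\text{so that}\qquad\psi_k\le\tfrac12\psi_{\max}.
$$

Iterating, we get $\psi_k\le2^{-\sqrt L/4}$ at distance $\lfloor L/2\rfloor$ from the center, for large $L$. The edges at these nodes separate $i$ from $j$, and their total reweighted coupling is $O(\beta L^32^{-\sqrt L/4})$. Thus $\Omega^\psi_{ij}\to\infty$ and $\psi_j\to0$. ∎

### B. Globally robust networks that never synchronize

We now show that Kirchhoff indices do not certify nonlinear robustness, even when combined with resilience to random edge failures.

**Theorem 2.** *For every integer $\nu\ge4$ there is an infinite connected graph $\Gamma$ with unit couplings, degrees at most $4\nu$ and polynomial growth, exhausted by finite networks $\Gamma_N$ with $n=n_N$ nodes, which has the following properties.*

*(a) For every $0<p<\nu/2$, the index $K\!f_p(\Gamma_N)/n^2$ is bounded in $N$. The mean over $\Gamma_N$ of the resistance to infinity in $\Gamma$ is also bounded.*

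*(b) If edges are removed independently with a sufficiently small probability $\delta>0$, there is almost surely a transient infinite cluster.*

*(c) For every $T>0$, the XY model on $\Gamma$ has a unique Gibbs state and zero spontaneous average magnetization. Moreover, $\langle r^2\rangle\to0$ on $\Gamma_N$.*

Parts (b) and (c) disprove the conjecture of Peres. The probability that a random walk never returns to its starting node is the inverse of the degree times the resistance to infinity. Part (a) therefore implies that $\Gamma$ is transient on average, so that (c) also contradicts the criterion of Ref. [7]. For $\nu=5$, both averaged angle responses of Ref. [1] remain bounded, although no positive noise strength is tolerated.

*Construction.* Start from the nearest-neighbor lattice on $\{1,2,\dots\}^\nu$. An edge along which a coordinate changes from $t$ to $t+1$ has *level* $k$ if $2^k$ is the largest power of two dividing $t$. Replace each edge of level $k$ by a square-lattice *strip*

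$$
\{0,\dots,\ell_k\}\times\{0,\dots,k\},\qquad\ell_k=(k+1)^3 .
$$

The corners $(0,0)$ and $(\ell_k,0)$, called its terminals, are identified with the endpoints of the edge. A strip of level zero is a single edge.

Angel and Hutchcroft [25] stretched a sparse hierarchy of edges into paths in order to destroy percolation. Our strips are wide enough to preserve percolation, but long enough for the phase to diffuse along them.

A *$k$-cell* is a dyadic cube of side $2^k$, together with the strips joining its lattice nodes. All strips leaving a $k$-cell have level at least $k$. Let $\Gamma_N$ be the $N$-cell containing the corner $(1,\dots,1)$. Below, $C$ and $c$ denote positive constants independent of $k$ and $N$.

A fraction $O(2^{-k})$ of the lattice edges of $\Gamma_N$ have level $k$, and their strips have $O((k+1)^4)$ nodes. Hence $n\asymp2^{\nu N}$, and for $k\ge1$,

$$
\#\{\text{nonterminal nodes of }\Gamma_N\text{ in strips of level}\ge k\}\le Cn\,2^{-k}k^4. \tag{25}
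$$

Likewise, the diameter of $\Gamma_N$ is $O(2^N)$. Every large ball around the corner thus lies between $\Gamma_N$ and $\Gamma_{N+C}$ for some $N$. The growth is therefore polynomial, and the statements about averages hold equally for balls.

*Proof of (a).* Fix $1\le k\le N$ and partition the nodes of $\Gamma_N$ as follows. For each $k$-cell, form one part from its lattice nodes and the nonterminal nodes of all strips of level less than $\nu k$ whose lower terminal lies in the cell. Let all other nodes be singletons. By Eq. (25), there are at most $Cn2^{-\nu k}k^4$ parts.

Within the part of a cell, each node is joined to a lattice node by a path of at most $Ck^4$ edges inside its own strip. Neighboring lattice nodes are joined in the same way. Apply the Cauchy–Schwarz inequality along these paths, and the Poincaré inequality of the cube, whose constant is $C4^k$. For every vector $u$ with zero mean on the part, this gives

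$$
\sum_{x\in\text{part}}u_x^2\le C\,4^kk^8\sum_{\text{edges }xy\text{ in the part}}(u_x-u_y)^2 .
$$

By the min–max principle, at most $Cn2^{-\nu k}k^4$ eigenvalues are smaller than $c\,4^{-k}k^{-8}$. For $k=N$ there is only one part, so $\lambda_2\ge c\,4^{-N}N^{-8}$. Consequently,

$$
\frac{K\!f_p}{n^2}\le C+C\sum_{k\ge1}2^{-(\nu-2p)k}k^{4+8p}<\infty .
$$

For the resistance to infinity, consider a random lattice path whose steps are uniform among the $\nu$ positive coordinate directions. Two independent such paths $\gamma,\gamma'$ from the same node can meet only at equal times. Their difference is a random walk in dimension $\nu-1\ge3$, so that

$$
\mathbb P(\gamma_t=\gamma'_t)\le C(t+1)^{-3/2}. \tag{26}
$$

Let $w(a)$ be the probability that a path started at $0\in\mathbb Z^\nu$ uses the lattice edge $a$. Translate this unit flow to a lattice node $x$, and route it along the bottom sides of the strips. By Thomson's principle, the resistance $R(x)$ from $x$ to infinity satisfies

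$$
R(x)\le\sum_aw(a)^2\,\ell(x+a),
$$

where $\ell$ denotes the length of the strip.

If $a$ is used at step $t$, the mean of $\ell(x+a)^2$ over the lattice nodes $x$ of $\Gamma_N$ is at most $C\ln^6(t+2)$. Indeed, among the $2^N$ consecutive values of the relevant coordinate, $2^{N-k-1}$ have level $k<N$, and the remaining one has level at most $\log_2(2^N+t)$. By Eq. (26) and Minkowski's inequality, $R(x)$ has a bounded mean square over lattice nodes.

A node in a level-$k$ strip with terminal $x$ has resistance to infinity at most $R(x)+C(k+1)^4$. The Cauchy–Schwarz inequality now bounds the mean over all nodes. ∎

*Proof of (b).* Call a lattice edge *good* if the terminals of its strip remain connected inside the strip. If they do not, a self-avoiding dual path of removed edges starts at some bottom edge $(x,x+1)$ and ends on one of the other three sides. This path has at least $\min(x+1,\ell_k-x,k+1)$ edges. Counting dual paths, with $\zeta=3\delta<1$, gives

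$$
\mathbb P(\text{not good})\le\frac{2\zeta}{(1-\zeta)^2}+\frac{(k+1)^3\zeta^{k+1}}{1-\zeta}.
$$

The right-hand side tends to zero with $\delta$, uniformly in $k$. Distinct strips are independent. After thinning, we may thus assume that lattice edges are good independently, with a common probability $\kappa$ as close to one as we wish.

We now follow the second-moment argument of Ref. [9], keeping track of the lengths of the strips. The number $X$ of meetings of $\gamma$ and $\gamma'$ is geometrically distributed, by Eq. (26). Choose $\kappa$ so that $\mathbb E\,\kappa^{-4X}<\infty$.

Along each directed path of $L$ good edges starting at the corner, send a flow $(\nu\kappa)^{-L}$. The total strength of the flow has mean one and second moment at most $\mathbb E\,\kappa^{-X}$. A good edge used at step $t$ can be crossed by a surviving path of length at most $C\ln^4(t+2)$. By Hölder's inequality and Eq. (26), the expected energy of the flow is at most

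$$
C\sum_t\ln^4(t+2)\,\mathbb E\big[\kappa^{-X};\gamma_t=\gamma'_t\big]\le C\sum_t\ln^4(t+2)\,(t+1)^{-9/8}<\infty .
$$

By the Paley–Zygmund and Markov inequalities, there is a probability at least $c$, uniformly in $L$, that the resistance from the corner to the lattice nodes $L$ steps away is at most $C$. These events decrease with $L$, so the cluster of the corner is transient with positive probability. The existence of a transient cluster is a tail event, and hence has probability one. ∎

*Proof of (c).* Fix $T>0$. Integrating out the nonterminal angles of a level-$k$ strip leaves a weight $W_k(\phi)$, which depends only on the angle difference $\phi$ between the terminals. We normalize it to have mean one.

Apply Eq. (17) to the isolated strip, with $u$ decreasing at slope $T/(2(k+1))$ along its length. For large $k$, the Fourier coefficient of $W_k$ of order $q\ne0$ is at most

$$
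\exp\Big(-\frac{|q|T(k+1)^2}{2}+\frac{T(k+1)^2}{4}\Big)\le e^{-|q|Tk^2/4}.
$$

Therefore $\sup_\phi|W_k(\phi)-1|\le Ce^{-Tk^2/4}$.

At most $2\nu2^{(\nu-1)k}$ strips leave a $k$-cell $Q$, and all have level at least $k$. Integrate out their nonterminal angles, and condition on all other angles outside $Q$. Whatever these angles are, the law of the angles in $Q$ is within total variation distance

$$
\epsilon_k=C\,2^{\nu k}e^{-Tk^2/4}\longrightarrow0 \tag{27}
$$

of the XY measure on the isolated cell. Taking $Q=\Gamma_k$ and letting $k\to\infty$ shows that any two Gibbs states coincide.

The measure on an isolated cell is invariant under global rotations. In $\Gamma_N$, two nodes in different $k$-cells thus have $f_{ij}\le2\epsilon_k$. By Eq. (25),

$$
\limsup_{N\to\infty}\langle r^2\rangle\le2\epsilon_k+C\,2^{-k}k^4 ,
$$

and the right-hand side tends to zero as $k\to\infty$.

Finally, add a field term $h\sum_x\cos\theta_x$, with $h>0$, to the exponent in Eq. (11). This changes the conditional law in $Q$ by at most $2hn_Q$ in total variation, where $n_Q$ counts the nodes of $Q$ and of the strips leaving it. For fixed $k$, the mean of $n_Q$ over the cells of $\Gamma_N$ is bounded in $N$. Letting $N\to\infty$ and then $h\to0$, the average magnetization is again at most $2\epsilon_k+C2^{-k}k^4$ in absolute value. Since $k$ is arbitrary, it vanishes. ∎

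## V. Conclusion

We have studied the robustness of synchrony beyond linear response, for oscillators with identical natural frequencies, symmetric nonnegative couplings and thermal noise. On every network, and for every distribution of inertia and damping, the stationary pair coherences are those of the equalized linear network, up to factors $1\pm1/n$ and a logarithmic rescaling of the noise. The noise strength at which two oscillators decouple is thereby determined, within a factor $O(\ln n)$, by a concave maximization problem, or equivalently by the self-consistent resistance distances of Eq. (4).

The Kirchhoff index is the weak-noise limit of this description, but it does not suffice at finite noise. It counts every route through the network, including routes that pass through incoherent nodes. In the graph of Theorem 2, such nodes can be confined to an arbitrarily small fraction of the network and still prevent synchrony at a given noise strength.

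The logarithm in the upper bound of Theorem 1 is optimal. We make no such claim for the one in the lower bound. Further work could address heterogeneous natural frequencies and noise that is not proportional to the damping, for which the stationary state is no longer given by Eq. (11).
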